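# Federated Causal Inference under Deterministic Linear Rules: A $d\sqrt{\log d}$ Site-Size Threshold for Diverse Rules and Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregating propensity scores across sites can identify the Average Treatment Effect (ATE) even when every site assigns treatment deterministically. We ask how large the sites must be when their rules are unknown. We study $K$ sites with $m$ patients each on average and linear rules in $d$ standard Gaussian covariates. Outcomes are bounded and share an unrestricted regression across sites. Both $K$ and $m$ lie between a large multiple of $d$ and a fixed power of $d$, and global overlap is strict.

When the rules of different sites are weakly correlated, the oracle's worst-case risk is attainable if and only if $m\gg d\sqrt{\log d}$. The parametric rate is attainable if and only if $m\gtrsim d\sqrt{\log d}$. At $m=\alpha d$, the minimax risk exceeds the oracle's by a factor $d^{\Theta(1/\alpha^2)}$. The lower bounds hold for centralized estimators. They are matched by a two-round federated estimator that discards patients close to their own site's decision boundary. Ordinary inverse propensity weighting needs $m\ge d^{2-o(1)}$ for the parametric rate, and so does every estimator if the weak-correlation condition is dropped.

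## 1 Introduction

Estimating the ATE from observational data requires comparable patients in both treatment arms. A hospital that follows a fixed protocol, such as thresholding a risk score, has no such patients. A network of hospitals may have many, because different protocols treat the same patient differently.

Khellaf, Bellet and Josse (2025) build federated estimators on this observation. They average the local propensity scores with membership weights and insert the result into Inverse Propensity Weighting (Fed-IPW) or its augmented version (Fed-AIPW). With oracle nuisance functions, only the aggregated score needs to satisfy overlap.

Their guarantee for estimated nuisance functions (their Theorem 6) does not cover deterministic protocols. It assumes overlap at each site and $o_P(n^{-1/4})$ errors for each local score and outcome model, where $n=Km$. A linear rule learned from $m$ patients misclassifies a fraction of order $d/m$ (Long, 1995), so the condition on local scores alone would require $m\gg Kd^2$. We determine how far this requirement can be lowered.

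**Contributions.** Our minimax results concern standard Gaussian covariates, linear rules through the origin, strict global overlap, and $C_0d\le K,m\le d^A$.

1. We introduce a margin-trimmed version of Fed-(A)IPW. Its bias is negligible without an outcome model, provided overlap survives a small margin (Theorem 1). This result also allows intercepts and known site-specific Gaussian populations.
2. For weakly correlated rules, we prove a matching lower bound for all estimators. The critical site size is $d\sqrt{\log d}$ throughout this range of $K$ (Theorem 2).
3. On the same networks, untrimmed IPW needs $m\ge d^{2-o(1)}$ for root-$n$ estimation, whichever propensity learner it uses (Theorem 3).
4. Under global overlap alone, the critical site size is $d^{2\pm o(1)}$ (Theorem 4).

**Related work.** Weighting by a mixture of assignment policies appears in off-policy evaluation with several loggers (Agarwal et al., 2017; Kallus et al., 2021). Guo et al. (2024) use it for collaboration across disjoint domains, and Xiong et al. (2023) federate parametric nuisance models. We know of no earlier minimax theory for many unknown deterministic rules.

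Wang and Shah (2024) dispense with outcome modelling for a logistic propensity score of sparsity $o(\sqrt n/\log p)$, where $p$ is the number of covariates. They adjust outcome predictions to cancel all plausible propensity errors. Gu (2026) extends this principle to generic learners, following related work by Gu et al. (2026). We use it for the upper bound in Theorem 4. The nearly linear threshold of Theorem 2 needs a different mechanism, namely abstention near a learned boundary, which comes from reliable and selective classification (Rivest and Sloan, 1988; El-Yaniv and Wiener, 2010).

Classical trimming (Crump et al., 2009) keeps the patients whose treatment is least predictable. Regression discontinuity methods (Narita and Yata, 2021) keep those near the boundary. Both change the estimand. We remove these patients and still estimate the ATE.

The lower bounds of Robins et al. (2009) and Jin and Syrgkanis (2024) perturb the propensity score nonparametrically, which a linear rule does not permit. Our construction borrows Gaussian moment matching along hidden directions from Diakonikolas et al. (2017). Its passage from hardness of estimation to indistinguishability is in the spirit of all-or-nothing arguments (Niles-Weed and Zadik, 2020). The new step is to make each moment-matching function constant wherever its own site can observe it.

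## 2 Preliminaries

### 2.1 Multi-Site Data with Deterministic Rules

We observe $n$ i.i.d. copies of $(H,X,W,Y)$, with site $H\in[K]$, covariates $X\in\mathbb R^d$, treatment $W\in\{0,1\}$ and outcome $Y=Y(W)$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$. Write $m=n/K$, $\sigma_w=2w-1$ and $\mu_w(x)=\mathbb E[Y(w)\mid X=x]$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

**Assumption 1 (Ignorability on sites).** $Y(0),Y(1)\in[0,1]$ and $\{Y(0),Y(1)\}\perp H\mid X$.

**Assumption 2 (Deterministic linear rules).** The law of $(H,X)$ is known, $\mathbb P(H=k)\ge1/(2K)$, and $X\mid H=k$ is a nondegenerate Gaussian. Treatment is $W=\mathbf 1\{s_H(X)>0\}$. Each $s_k$ is an unknown affine function whose variance at site $k$ is $1$ and whose mean there lies in $[-1,1]$.

Unconfoundedness given $(X,H)$ is then automatic, and local overlap fails everywhere. The membership weights are $\omega_k(x)=\mathbb P(H=k\mid X=x)$. The global propensity score is $e=\sum_k\omega_k\mathbf 1\{s_k>0\}$. We put $\pi_1=e$ and $\pi_0=1-e$.

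**Assumption 3 (Global overlap).** $\eta\le e(X)\le1-\eta$ almost surely, for some $\eta\ge1/n$.

Following Khellaf et al. (2025), let $\mathcal O_{\rm global}=\mathbb E[1/\pi_1(X)+1/\pi_0(X)]\ge4$. Their oracle estimator is

$$\hat\tau^*=\frac1n\sum_{i=1}^n\Big\{\mu_1(X_i)-\mu_0(X_i)+\sigma_{W_i}\frac{Y_i-\mu_{W_i}(X_i)}{\pi_{W_i}(X_i)}\Big\}.$$

It satisfies $n\mathbb V[\hat\tau^*]\le\mathcal O_{\rm global}/4$, with equality when the outcomes are fair coins.

### 2.2 Minimax Risk

Let $\mathcal P_{\rm ov}$ contain the laws satisfying Assumptions 1–3 with $\eta=1/4$ in which $H$ is uniform, $X\sim\mathcal N(0,I_d)$ is independent of $H$, and $s_k(x)=\beta_k^\top x$ for unit vectors $\beta_k$. The subclass $\mathcal P_{\rm div}$ of *diverse networks* also satisfies

$$\frac1{K^2}\sum_{k,l}(\beta_k^\top\beta_l)^2\le d^{-1/2}.\tag{1}$$

The left side is the average squared correlation between two sites' scores. For independent uniform directions its mean is at most $1/K+1/d$.

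The normalized minimax risk is

$$R(\mathcal P)=n\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P(\hat\tau-\tau)^2,$$

where $\hat\tau$ may use all individual-level data. We fix $A\ge3$ and a sufficiently large $C_0=C_0(A)$, and consider the regime

$$d\to\infty,\qquad C_0d\le m\le d^A,\qquad C_0d\le K\le d^A.\tag{2}$$

In this regime $\mathcal O_{\rm global}\to4$ uniformly on $\mathcal P_{\rm div}$ (Appendix A.2). The oracle's worst-case normalized risk on that class therefore tends to $1$.

## 3 The Cost of Learning the Local Rules

### 3.1 Margin-Trimmed Federated Estimators

Split the sample into two folds of equal size, up to rounding. On one fold, site $k$ finds an affine function $\hat s_k$ that separates its treated patients from its controls, scaled to have variance $1$ at that site. Any separator will do.

Given a margin $t>0$, define

$$\hat\pi_w(x)=\sum_k\omega_k(x)\mathbf 1\{\sigma_w\hat s_k(x)>t\},\qquad \hat\gamma=\frac{\mathbf 1\{\sigma_W\hat s_H(X)>t\}}{\max\{\hat\pi_W(X),1/n\}}.$$

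Let $\hat\mu_w$ be outcome models with values in $[0,1]$, trained on the same fold. Each patient in the other fold contributes

$$\hat\xi=\hat\mu_1(X)-\hat\mu_0(X)+\sigma_W\hat\gamma\,\{Y-\hat\mu_W(X)\}.$$

Exchange the folds, and let $\hat\tau_t$ be the average of all $n$ contributions. With $\hat\mu_w\equiv1/2$, each site broadcasts $2(d+1)$ coefficients and then reports one sum.

Outside the margin, the fitted rule almost never disagrees with the true rule. The probability of being both assigned to arm $w$ and retained is therefore almost exactly the known function $\hat\pi_w$. The price is a loss of overlap, which we measure by

$$\pi_w^t(x)=\sum_k\omega_k(x)\mathbf 1\{\sigma_ws_k(x)>t\},\qquad \mathcal O^t=\sum_w\mathbb E\frac1{\max\{\pi_w^t(X),1/n\}}.$$

**Theorem 1 (Margin trimming).** *There are absolute constants $C_1,C$ such that the following holds. Let Assumptions 1–3 hold with $n\ge6$, $m\ge C_1d$ and $d\ge13\log n$. Take $t=7C_1(d/m)\sqrt{\log n}$, and suppose that*

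$$\mathbb P\big(\min_w\pi_w^{3t}(X)<1/n\big)\le n^{-4}.\tag{3}$$

*(i) With $\hat\mu_w\equiv1/2$,*

$$n\,\mathbb E(\hat\tau_t-\tau)^2\le\tfrac14\mathcal O_{\rm global}+\tfrac12(\mathcal O^{3t}-\mathcal O_{\rm global})+C/n.$$

*(ii) If $\mathbb E\|\hat\mu_w-\mu_w\|_2^2\le\delta^2$ for both arms and both folds, then*

$$n\,\mathbb E(\hat\tau_t-\hat\tau^*)^2\le C\big(\mathcal O^{3t}-\mathcal O_{\rm global}+\delta^2/\eta+1/n\big).$$

This result is proved in Appendix A.1. Neither bound contains a term that grows like $n$ times a nuisance error.

### 3.2 The Critical Site Size

Theorem 2 (proved in Appendices A.2–A.4) shows that no estimator can recover the information lost to a margin of this order.

**Theorem 2 (Minimax risk on diverse networks).** *Let $\lambda=(d/m)\sqrt{\log d}$. There are constants $c,C>0$, depending only on $A$, such that in regime (2),*

$$\frac{1-o(1)}{2\bar\Phi(c\lambda)}\;\le\;R(\mathcal P_{\rm div})\;\le\;\frac{1+o(1)}{2\bar\Phi(C\lambda)}.$$

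*The estimator $\hat\tau_t$ with $\hat\mu_w\equiv1/2$ attains the upper bound. In particular:*

1. *$R(\mathcal P_{\rm div})\to1$ if and only if $m/(d\sqrt{\log d})\to\infty$. In that case $\hat\tau_t=\hat\tau^*+o_P(n^{-1/2})$ for any mean-square consistent outcome models.*
2. *$R(\mathcal P_{\rm div})=O(1)$ if and only if $m\gtrsim d\sqrt{\log d}$.*
3. *If $m=\alpha d$ for a fixed $\alpha\ge C_0$, then $R(\mathcal P_{\rm div})=d^{\Theta(1/\alpha^2)}$.*

*The lower bound remains valid if $\|\mu_w-1/2\|_2\le d^{-1/3}$ is known for both arms.*

The quantity $2\bar\Phi(t)$ is the fraction of patients farther than $t$ from their site's boundary. The effective sample thus consists of the patients beyond a margin of order $\lambda$.

*Example.* Take $m=d(\log d)^{1/4}$. Every local rule can be learned with vanishing error, and global overlap approaches that of a balanced randomized trial. Nevertheless, no estimator attains the root-$n$ rate uniformly over $\mathcal P_{\rm div}$.

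### 3.3 The Roles of Trimming and Diversity

Fed-IPW gives every patient a weight of at least $1$. Theorem 3 (proved in Appendix A.5) shows that this alone has a polynomial cost.

**Theorem 3 (Untrimmed weighting).** *Fix $\kappa\in(0,1]$. Consider any estimator $n^{-1}\sum_i\gamma_i\sigma_{W_i}(Y_i-y_0)$, where $y_0\in[0,1]$ is a constant and the weights $\gamma_i\in[1,n]$ depend only on $(H_j,X_j,W_j)_{j\le n}$. In regime (2), for large $d$, its worst-case normalized risk on $\mathcal P_{\rm div}$ is at least $d^{2-\kappa}/m$.*

This covers Fed-IPW with any such propensity learner clipped to $[1/n,1-1/n]$, with or without cross-fitting.

**Theorem 4 (Global overlap alone).** *Fix $\kappa\in(0,1]$. In regime (2), for large $d$ and a constant $C=C(A)$,*

$$\frac{d^{2-\kappa}}m\le R(\mathcal P_{\rm ov})\le C\Big(1+\frac{d^2\log d}m\Big).$$

*The lower bound remains valid if $\mathcal O_{\rm global}\le4+K^{-1/2}$ is also imposed.*

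Theorem 4 is proved in Appendix A.6. In its hard instance, two groups of sites follow nearly opposite rules, so some covariate profiles are close to every site's boundary. Two classes of networks can therefore have the same, asymptotically ideal, global overlap and need site sizes that differ by a factor $d^{1-o(1)}$.

## 4 Conclusion, Limitations and Future Work

In the Gaussian model studied here, diverse deterministic rules deliver the full oracle benefit of federation once sites have many more than $d\sqrt{\log d}$ patients. This order cannot be improved within regime (2).

The upper bounds use the known Gaussian law of the covariates and known membership weights. The lower bounds also apply to any larger model in which these are unknown. We do not match the constants $c$ and $C$ in Theorem 2, and those given by the proof are not numerically useful. The hard outcome regressions are high-dimensional and oscillatory, so structured outcome models may allow smaller sites. Estimated membership weights and rules with occasional exceptions are natural next cases.

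## Appendix A: Proofs

We use standard concentration and empirical process inequalities (Boucheron et al., 2013), together with three facts.

- **VC inequality.** For $N\ge Cd$ i.i.d. points in dimension at most $d$, the empirical frequency of every halfspace is within $1/5$ of its probability, except with probability $e^{-cN}$.
- **Spherical caps** (Ball, 1997). If $v$ is uniform on the unit sphere of $\mathbb R^p$ and $z$ is a unit vector, then $\mathbb P(|v^\top z|>\rho)\le2e^{-p\rho^2/2}$.
- **Van Trees inequality** (Gill and Levit, 1995). In a regular model with Fisher information at most $I$ on $[-\bar\theta,\bar\theta]$, every estimator of $\theta$ has maximal mean squared error at least $(I+\pi^2/\bar\theta^2)^{-1}$.

### A.1 Proof of Theorem 1

Put $\vartheta=C_1d/m\le1$. At site $k$, an affine change of variables turns $X$ into $(s_k(X),Z)$, where $Z\sim\mathcal N(0,I_{d-1})$ is independent of $s_k(X)$. The first lemma is a version of the known $d/m$ rate for halfspaces (Balcan and Long, 2013).

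**Lemma 1.** *With probability at least $1-4e^{-d}$, we have $\hat s_k=c_k\{s_k+g_k(Z)\}$, where $g_k$ is affine, $\|g_k\|_2\le\vartheta$ and $c_k\in[2^{-1/2},1]$.*

*Proof.* Consider the training patients at site $k$ with $s_k\in(0,\vartheta/2)$, and those with $s_k\in(-\vartheta/2,0)$. Each group has expected size at least

$$\frac n3\cdot\frac1{2K}\cdot\frac\vartheta2\,\varphi(3/2)\ge cC_1d.$$

Take $C_1$ large. By Chernoff's bound and the VC inequality, with probability at least $1-4e^{-d}$ the $Z$-values of each group meet every halfspace of Gaussian mass at least $1/4$. Work on this event.

No function $s_k+\vartheta g$, with $g$ affine in $Z$ and $\|g\|_2=1$, separates the training data. Indeed, $g(Z)\sim\mathcal N(g_0,1-g_0^2)$ for some $g_0$. If $g_0\le0$, then $\mathbb P(g<-1/2)\ge1/4$, so some treated patient has $s_k+\vartheta g<0$. The case $g_0>0$ is symmetric, using the controls.

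Now write $\hat s_k=c_ks_k+g$ with $g$ affine in $Z$. If $g\ne0$ and $c_k<\|g\|_2/\vartheta$, adding a positive multiple of $s_k$ and rescaling gives a separator of the excluded form. If $g=0$, separation forces $c_k>0$. In both cases $c_k>0$ and $\|g/c_k\|_2\le\vartheta$. Unit variance gives the range of $c_k$. ∎

Call site $k$ *accurate at $x$* if, for both signs $\sigma$,

$$\mathbf 1\{\sigma s_k(x)>3t\}\le\mathbf 1\{\sigma\hat s_k(x)>t\}\le\mathbf 1\{\sigma s_k(x)>0\}.$$

On the event of Lemma 1, this holds whenever $|g_k|\le t$. Let $D(x)$ be the sum of $\omega_k(x)$ over the sites that are not accurate at $x$. Since $t/\vartheta-1\ge6\sqrt{\log n}$, a held-out patient satisfies

$$\mathbb ED(X)\le4e^{-d}+2n^{-18}\le n^{-12}.$$

Given $X$ and the training fold, let $\tilde\pi_w$ be the probability of being in arm $w$ and retained. Then

$$\hat\pi_w-D\le\tilde\pi_w\le\hat\pi_w,\qquad\hat\pi_w\ge\pi_w^{3t}-D.$$

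The conditional mean of $\hat\gamma\mathbf 1\{W=w\}$ is $B_w=\tilde\pi_w/\max\{\hat\pi_w,1/n\}\in[0,1]$. Where $\pi_w^{3t}\ge1/n$, we have $1-B_w\le2nD$. So (3) gives $\mathbb E(1-B_w)\le2n^{-4}$.

The map $y\mapsto1/\max\{y,1/n\}$ is nonincreasing and $n^2$-Lipschitz, so $\mathbb E\hat\gamma^2\le\mathcal O^{3t}+2n^{-10}$. For the oracle weight $\gamma=1/\pi_W(X)$,

$$\mathbb E\gamma^2=\mathcal O_{\rm global},\qquad \mathbb E\hat\gamma\gamma=\sum_w\mathbb E[B_w/\pi_w]\ge\mathcal O_{\rm global}-4n^{-3}.$$

Hence

$$\mathbb E(\hat\gamma-\gamma)^2\le\mathcal O^{3t}-\mathcal O_{\rm global}+10n^{-3}.\tag{4}$$

**Bias.** By Assumption 1, the bias of $\hat\xi$ given the training fold is

$$\Delta=\sum_w\sigma_w\,\mathbb E[(B_w-1)(\mu_w-\hat\mu_w)\mid\text{training fold}].$$

Thus $|\Delta|\le2$ and $\mathbb E\Delta^2\le8n^{-4}$.

**Part (i).** Let $\xi=\sigma_W\gamma(Y-1/2)$. Let $S_j$ and $S_j^*$ be the sums over fold $j$ of $\hat\xi-\tau-\Delta$ and of $\xi-\tau$. Both have mean zero given the other fold, and $S_j^*$ depends only on fold $j$. Therefore $\mathbb ES_1S_2=\mathbb E(S_1-S_1^*)(S_2-S_2^*)$, and

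$$\mathbb E(S_1+S_2)^2\le\sum_j\{\mathbb ES_j^2+\mathbb E(S_j-S_j^*)^2\}\le\frac n4\big(2\mathcal O^{3t}-\mathcal O_{\rm global}+12n^{-3}\big).$$

Since $\mathcal O^{3t}\le2n$, restoring the bias adds $O(1/n)$ to the normalized risk.

**Part (ii).** The difference between $\hat\xi$ and the summand of $\hat\tau^*$ is

$$\sigma_W(\hat\gamma-\gamma)(Y-\hat\mu_W)+\sum_w\sigma_w\Big(1-\frac{\mathbf 1\{W=w\}}{\pi_w}\Big)(\hat\mu_w-\mu_w).$$

Its conditional mean is $\Delta$, and its second moment is at most $3\mathbb E(\hat\gamma-\gamma)^2+6\delta^2/\eta$. The summands within a fold are conditionally independent. Apply (4) to each fold and add the two bounds. ∎

### A.2 Proof of Theorem 2: Upper Bound

By (1), the matrix $K^{-1}\sum_k\beta_k\beta_k^\top$ has Frobenius norm, and hence operator norm, at most $d^{-1/4}$. Fix $y\ge0$. Let $\chi$ equal $0$ below $y$, equal $1$ above $y+d^{-1/20}$, and be linear in between.

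The function $K^{-1}\sum_k\chi(\sigma_w\beta_k^\top x)$ is at most $\pi_w^y(x)$. Its mean is at least $\bar\Phi(y)-d^{-1/20}$, and its squared Lipschitz constant is at most $d^{1/10-1/4}$. Gaussian concentration gives

$$\mathbb P\big(\pi_w^y(X)<\bar\Phi(y)-2d^{-1/20}\big)\le\exp(-d^{1/20}/2).$$

Taking $y=0$ shows that $\mathcal O_{\rm global}\to4$.

Next, $3t\le21C_1\sqrt{2A}\,\lambda$. For large $C_0$ this implies $\bar\Phi(3t)\ge d^{-1/40}$. So (3) holds, and $\mathcal O^{3t}\le(4+o(1))z$ with $z=1/(2\bar\Phi(3t))\ge1$. Theorem 1(i) bounds the normalized risk by

$$(2+o(1))z-1\le(1+o(1))z^2\le\frac{1+o(1)}{2\bar\Phi(6t)}.$$

The last step uses the log-concavity of $\bar\Phi$. If $\lambda\to0$, then $\mathcal O^{3t}-\mathcal O_{\rm global}\to0$, and Theorem 1(ii) gives the equivalence with $\hat\tau^*$. ∎

### A.3 The Lower-Bound Construction

**Lemma 2 (Moment matching).** *For each integer $r\ge1$ there is a function $h$ such that $h=1$ on $[-\sqrt r,\infty)$, $\|h\|_\infty\le e^{7r}$, and $\mathbb E[h(\zeta)\zeta^j]=0$ for $0\le j<r$, where $\zeta\sim\mathcal N(0,1)$.*

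*Proof.* Let $J=[-2\sqrt r,-\sqrt r)$ and let $P_j$ be the Legendre polynomials. The polynomials

$$p_j(z)=\{(2j+1)/\sqrt r\}^{1/2}P_j(3+2z/\sqrt r)$$

are orthonormal on $J$. Set $q=\sum_{j<r}\mathbb E[p_j(\zeta)]\,p_j$ and $h=1-\mathbf 1_Jq/\varphi$. Every polynomial $p$ of degree below $r$ satisfies $\int_Jqp=\mathbb Ep(\zeta)$, which gives the moment conditions.

We have $|P_j|\le1$ on $[-1,1]$ and $|P_j(y)|\le(2|y|)^j$ outside it. For $j<r$, it follows that

$$\mathbb E|P_j(3+2\zeta/\sqrt r)|\le6^r\,\mathbb Ee^{\sqrt r|\zeta|}\le2\cdot6^re^{r/2}.$$

On $J$, therefore, $|q|\le2r^26^re^{r/2}$ and $1/\varphi\le\sqrt{2\pi}\,e^{2r}$. These bounds give $\|h\|_\infty\le e^{7r}$. ∎

From now on $d$ is large and (2) holds. Fix $\kappa\in(0,1]$, and set

$$r=\Big\lceil\frac{\kappa\log d}{32}\Big\rceil,\qquad\Lambda=e^{7r}\le d^{\kappa/4},\qquad\rho=e^{-576A/\kappa},\qquad\epsilon=\frac{\rho^2d}{100m}.$$

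Then $\rho$ is a constant and $\rho^r\le d^{-18A}$.

**Rules.** Split $X=(X',X'')$, where $X''$ has dimension $\lceil d/2\rceil$. Draw $v_1,\dots,v_K$ independently and uniformly from the unit sphere of the second block. Independently, draw i.i.d. unit vectors $a_k$ in the first block, in one of two ways:

- *Diverse prior:* $a_k$ is uniform on the sphere.
- *Aligned prior:* $a_k$ is the first coordinate vector with a random sign.

Put $u_k=a_k^\top X'$ and $\zeta_k=v_k^\top X''$. Site $k$ treats when $u_k+\epsilon\zeta_k>0$, so $\beta_k=(a_k,\epsilon v_k)/\sqrt{1+\epsilon^2}$.

For every $x$ with $x''\ne0$, symmetry gives $\mathbb P(\beta_k^\top x>0)=1/2$. The VC inequality, applied to the points $\beta_k$, shows that $1/4\le e\le3/4$ almost everywhere, except with prior probability $e^{-cK}$. Under the diverse prior, the cap bound also gives $|\beta_k^\top\beta_l|\le d^{-1/3}$ for all $k\ne l$, except with probability $4K^2e^{-cd^{1/3}}$. This implies (1).

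Consequently, outside a prior event of probability $n^{-8}$, the aligned rules are admissible for $\mathcal P_{\rm ov}$ and the diverse rules for $\mathcal P_{\rm div}$.

**Outcomes.** Choose $t_0\in(0,\epsilon\sqrt r]$ and define

$$\psi_{k,w}(X)=\mathbf 1\{|u_k|\le t_0\}\,h(\sigma_w\zeta_k).$$

Each $\psi_{k,w}$ has mean zero over $X$, because $u_k$ and $\zeta_k$ are independent. If $H=k$, $W=w$ and $|u_k|\le t_0$, then $\sigma_w\zeta_k\ge-t_0/\epsilon\ge-\sqrt r$. Hence

$$\psi_{H,W}(X)=\mathbf 1\{|u_H|\le t_0\}.\tag{5}$$

Fix a function $b(X')\in[0,1]$ and a number $\theta$ satisfying

$$K\theta^2\Lambda^2\le1/\log^2d,\qquad nt_0\theta^2\Lambda^2\le d/\log d.\tag{6}$$

In particular $|\theta|\Lambda\le1/8$. Given $X$, let $Y(w)$ be Bernoulli with mean $\mu_w(X)$, independently of $H$. Here $\mu_w$ is the projection onto $[1/4,3/4]$ of

$$\mu_w^\circ=\frac12+\sigma_w\theta\Big(b-\sum_k\psi_{k,w}\Big).$$

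Let $\mathbb P_\theta$ be the joint law of $(a,v)$ and the sample. Expectations in the next three lemmas are taken under this law.

**Lemma 3 (The directions remain hidden).** *Suppose the $\sigma$-field $\mathcal G$ contains $a$ and is contained in the one generated by $a$, $(v_l)_{l\ne k}$ and the sample. Then $\bar\psi_{k,w}(x)=\mathbb E[\psi_{k,w}(x)\mid\mathcal G]$ satisfies $\mathbb E\|\bar\psi_{k,w}\|_2^2\le n^{-8}$, the norm being taken over $x\sim\mathcal N(0,I_d)$.*

*Proof.* Fix $a$ and $(v_l)_{l\ne k}$, and let $P$ be the law of one observation given $v_k$. Define a reference law $P^\circ$, free of $v_k$, by two changes:

- At site $k$, assign arm $w$ with probability $(1+e^{-\sigma_wu_k/\epsilon})^{-1}$.
- In the outcome regression, omit $\psi_{k,w}$ before projecting.

Projection is $1$-Lipschitz, and the Bernoulli variances are at least $3/16$. Thus

$$\mathbb E_P\frac{dP}{dP^\circ}\le\mathbb E_P\Big[\big(1+\mathbf 1\{H=k\}e^{-\sigma_Wu_k/\epsilon}\big)\big(1+6\theta^2\Lambda^2\mathbf 1\{|u_k|\le t_0\}\big)\Big].$$

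At site $k$ we have $-\sigma_Wu_k/\epsilon\le|\zeta_k|-|u_k/\epsilon+\zeta_k|$. Integrating first over $u_k$ gives

$$\mathbb E_P[e^{-\sigma_Wu_k/\epsilon}\mid H=k]\le2\epsilon\varphi(0)\,\mathbb Ee^{|\zeta_k|}\le3\epsilon.$$

It follows that $\mathbb E_P[dP/dP^\circ]\le1+6\epsilon/K+6t_0\theta^2\Lambda^2$. By (6), the likelihood ratio of the whole sample has second moment at most $e^{0.12\rho^2d}$ under the reference law.

Draw $v'$ from the conditional law of $v_k$ given $\mathcal G$, using fresh randomness. If the same procedure is applied to a reference sample, its output is independent of $v_k$. Cauchy–Schwarz and the cap bound therefore give

$$\mathbb P_\theta(|v_k^\top v'|>\rho)\le\big(e^{0.12\rho^2d}\cdot2e^{-\rho^2d/4}\big)^{1/2}\le2e^{-\rho^2d/16}.$$

The normalized Hermite coefficients $h_j$ of $h$ vanish for $j<r$. For fixed unit vectors $v,v'$, this yields

$$\mathbb E_{X}\big[h(\sigma_wv^\top X'')\,h(\sigma_wv'^\top X'')\big]=\sum_{j\ge r}h_j^2(v^\top v')^j\le\Lambda^2|v^\top v'|^r.$$

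Given $\mathcal G$, the vectors $v_k$ and $v'$ are i.i.d. and the indicator in $\psi_{k,w}$ is a known function. Hence

$$\mathbb E\|\bar\psi_{k,w}\|_2^2\le\Lambda^2\,\mathbb E|v_k^\top v'|^r\le\Lambda^2\big(\rho^r+2e^{-\rho^2d/16}\big)\le n^{-8},$$

where the last step uses $n\le d^{2A}$. ∎

**Lemma 4 (Projection is negligible).** *We have $\mathbb E\|\mu_w-\mu_w^\circ\|_2^2\le n^{-4}$. Consequently, $\tau_\theta=2\theta\,\mathbb Eb(X')$ satisfies $\mathbb E(\tau-\tau_\theta)^2\le4n^{-4}$.*

*Proof.* Projection acts only when $|\theta\sum_k\psi_{k,w}|>1/8$, and it changes the value by at most $K|\theta|\Lambda\le\sqrt K$.

Given $(a,X)$, the variables $\psi_{k,w}(X)$ are independent and bounded by $\Lambda$. Their means are the $\bar\psi_{k,w}(X)$ of Lemma 3, with $\mathcal G$ generated by $a$. Apply Markov's inequality to the sum of the means and Hoeffding's inequality to the centered sum, each at level $1/16$. Projection then acts with probability at most

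$$4K^2n^{-8}+2e^{-(\log d)^2/512}.$$

Multiplying by $K$ proves the first claim. The second follows because $\mu_1^\circ-\mu_0^\circ$ has mean $\tau_\theta$ over $X$. ∎

Let $\mathcal D=(a,(H_i,X_i,W_i)_{i\le n})$, whose law does not depend on $\theta$. Define an auxiliary law $\mathbb Q_\theta$ under which $\mathcal D$ has this same law and the $Y_i$ are conditionally independent Bernoulli variables with means

$$q_i=\frac12+\sigma_{W_i}\theta\big(b(X_i')-\mathbf 1\{|a_{H_i}^\top X_i'|\le t_0\}\big).$$

**Lemma 5 (Indistinguishability).** *Let $p_i=\mathbb P_\theta(Y_i=1\mid\mathcal D,Y_{<i})$. Then $\mathbb E(p_i-q_i)^2\le5n^{-4}$. The total variation distance between the laws of $(\mathcal D,Y_{1:n})$ under $\mathbb P_\theta$ and $\mathbb Q_\theta$ is $O(n^{-3/2})$.*

*Proof.* By (5),

$$\mu^\circ_{W_i}(X_i)-q_i=-\sigma_{W_i}\theta\sum_{l\ne H_i}\psi_{l,W_i}(X_i).$$

Fix $k$, $w$ and $l\ne k$. Let $\mathcal G$ be generated by $a$, $v_k$, $(H_j,X_j,W_j)_{j\ne i}$ and $Y_{<i}$. On $\{H_i=k\}$, the treatment $W_i$ is a function of $(a,v_k,X_i)$. Moreover, $(H_i,X_i)$ is independent of $(v,\mathcal G)$. On that event, therefore,

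$$\mathbb E[\psi_{l,w}(X_i)\mid\mathcal D,Y_{<i},v_k]=\bar\psi_{l,w}(X_i).$$

Jensen's inequality and Lemma 3, applied to the index $l$, give

$$\mathbb E\Big[\mathbf 1\{H_i=k\}\,\mathbb E[\psi_{l,w}(X_i)\mid\mathcal D,Y_{<i}]^2\Big]\le n^{-8}/K.$$

Apply Cauchy–Schwarz to the sum over $l$, sum over $k$ and $w$, and add the projection error from Lemma 4. The result is

$$\mathbb E(p_i-q_i)^2\le4\theta^2K^2n^{-8}+4n^{-4}\le5n^{-4}.$$

Since $q_i\in[3/8,5/8]$, the chain rule bounds the Kullback–Leibler divergence by $5\sum_i\mathbb E(p_i-q_i)^2\le25n^{-3}$. Pinsker's inequality completes the proof. ∎

**Reduction.** Let $\bar\theta>0$ satisfy (6). Suppose that $\hat\tau$ has root mean squared error at most $L$ on a class whose prior probability tends to one, uniformly in $|\theta|\le\bar\theta$. Let $\tilde\tau$ be the projection of $\hat\tau$ onto $[-\tau_{\bar\theta},\tau_{\bar\theta}]$. Its squared error for $\tau_\theta$ is at most $4\tau_{\bar\theta}^2$, and at most that of $\hat\tau$. Lemmas 4 and 5 then give

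$$\sup_{|\theta|\le\bar\theta}\mathbb E_{\mathbb Q_\theta}(\tilde\tau-\tau_\theta)^2\le(L+2n^{-2})^2+o(\tau_{\bar\theta}^2).\tag{7}$$

### A.4 Proof of Theorem 2: Lower Bound

Use the diverse prior with $\kappa=2/5$, $b\equiv1$ and $t_0=\epsilon\sqrt r$. Then $c\lambda\le t_0\le\sqrt{\log d}/100$, so $\bar\Phi(t_0)\ge d^{-1/10}$.

Fix $M>0$ and set $\bar\theta=M/\sqrt{n\bar\Phi(t_0)}$. We have $n\bar\theta^2\Lambda^2\le M^2d^{3/10}$, which implies (6).

Under $\mathbb Q_\theta$, a patient with $|u_H|\le t_0$ has a fair-coin outcome. Every other outcome has mean $1/2+\sigma_W\theta$. The Fisher information is therefore $8n\bar\Phi(t_0)/(1-4\theta^2)$, and $\tau_\theta=2\theta$. The van Trees inequality and (7) yield

$$\liminf\;2\bar\Phi(t_0)\,nL^2\ge\Big(1+\frac{\pi^2}{8M^2}\Big)^{-1}.$$

Letting $M\to\infty$ proves the lower bound. Statements 1–3 follow from the two bounds and $\log(1/\bar\Phi(y))\sim y^2/2$ as $y\to\infty$.

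For the final assertion, the conditional independence used in Lemma 4 gives

$$\mathbb E\|\mu_w-1/2\|_2^2\le3\theta^2(1+K\Lambda^2+K^2n^{-8})=O(M^2d^{-7/10}).$$

By Markov's inequality, the restriction $\|\mu_w-1/2\|_2\le d^{-1/3}$ has prior probability tending to one. So (7) still applies. ∎

### A.5 Proof of Theorem 3

Use the diverse prior with $b\equiv0$, $t_0=\epsilon$ and $\bar\theta=1/(\sqrt K\Lambda\log d)$. Condition (6) holds because $m\epsilon\le d$. Moreover,

$$n(\bar\theta\epsilon)^2=\frac{m\epsilon^2}{\Lambda^2\log^2d}\gg\frac{d^{2-\kappa}}m,\qquad\text{and in particular}\quad\bar\theta\epsilon\gg\frac1n.\tag{8}$$

The weights are functions of $\mathcal D$ and lie in $[1,n]$. By Lemma 5, replacing each $Y_i$ by $q_i$ changes the mean of the estimator by at most $3/n$. Hence

$$\mathbb E_{\mathbb P_0}\hat\tau-\mathbb E_{\mathbb P_{\bar\theta}}\hat\tau\ge\bar\theta\,\mathbb P(|u_H|\le\epsilon)-3/n\ge\bar\theta\epsilon/2-3/n.$$

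Let $L$ be the worst-case root mean squared error on $\mathcal P_{\rm div}$. Here $\tau_\theta=0$, $|\hat\tau|\le n$, and inadmissible rules have probability at most $n^{-8}$. By Lemma 4, both means above are at most $L+3n^{-2}$ in absolute value. Thus $L\ge\bar\theta\epsilon/5$ for large $d$, and (8) completes the proof. ∎

### A.6 Proof of Theorem 4

**Lower bound.** Use the aligned prior, with $t_0$ and $\bar\theta$ as in A.5. All $|u_k|$ are now equal, and we take $b=\mathbf 1\{|u_1|\le\epsilon\}$. Then every $q_i$ equals $1/2$, so $\mathbb Q_\theta$ does not depend on $\theta$.

Comparing $\theta=\pm\bar\theta$ shows that the left side of (7) is at least $\tau_{\bar\theta}^2$. Since $\tau_{\bar\theta}\ge\bar\theta\epsilon$, the claim follows from (8).

The prior mean of $\|e-1/2\|_2^2$ is $1/(4K)$. On $\mathcal P_{\rm ov}$ we have $\mathcal O_{\rm global}-4\le22\|e-1/2\|_2^2$. The additional overlap restriction therefore has prior probability tending to one.

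**Upper bound.** Fit $\hat f_k=\mathbf 1\{\hat s_k>0\}$ on the first fold. Let $\mathcal F_k$ contain the halfspace indicators that differ from $\hat f_k$ on Gaussian mass at most $\vartheta$. On the event of Lemma 1, the true rule lies in $\mathcal F_k$, because $\mathbb P(|s_k|\le|g_k|)\le\vartheta$. The estimator below is bounded, so the failure event, of probability at most $4Ke^{-d}$, is negligible.

We estimate $\mathbb EY(1)$; the other arm is symmetric. Let $[\cdot]$ denote projection onto $[1/4,3/4]$, and put $\check e=[K^{-1}\sum_k\hat f_k]$. For the $N$ covariate vectors of the second fold, define

$$\Psi(z)=\sup_{f_k\in\mathcal F_k,\ k\in[K]}\Big|\sum_{i\le N}z_i\Big(\frac1{[K^{-1}\sum_kf_k(X_i)]}-\frac1{\check e(X_i)}\Big)\Big|.$$

Let $\Psi_i(z_1,\dots,z_i)$ be the mean of $\Psi$ when the remaining arguments are independent random signs. This is a Rademacher relaxation in the sense of Rakhlin et al. (2012).

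Sequentially, set $\hat y_i=1$ if $\Psi_i(z_{<i},1)\ge\Psi_i(z_{<i},-1)$, and $\hat y_i=0$ otherwise. Then set $z_i=W_i(Y_i-\hat y_i)$. By convexity and the choice of $\hat y_i$,

$$\Psi_i(z_{\le i})\le\Psi_{i-1}(z_{<i})+\frac{z_i}2\{\Psi_i(z_{<i},1)-\Psi_i(z_{<i},-1)\}\le\Psi_{i-1}(z_{<i}).$$

So $\Psi(z)\le\Psi_0$. The estimator $N^{-1}\sum_i\{\hat y_i+z_i/\check e(X_i)\}$ is therefore within $\Psi_0/N$ of the same expression with $e$ in place of $\check e$.

Given the first fold, all covariates and the earlier patients, the bounded variable $\hat y_i+z_i/e(X_i)$ has mean $\mu_1(X_i)$. The expression with $e$ thus has mean squared error $O(1/n)$.

It remains to bound $\Psi_0$. Let $N_k=\sup_{f\in\mathcal F_k}\sum_i|f-\hat f_k|(X_i)$. The map $y\mapsto1/[y]$ is $16$-Lipschitz. The contraction inequality, Sauer's lemma and Massart's finite-class bound give

$$\Psi_0\le\frac CK\sum_k\sqrt{N_k\,d\log n}.$$

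Symmetrization gives $\mathbb EN_k\le N\vartheta+C\sqrt{d\log n\;\mathbb EN_k}$, and so $\mathbb EN_k\le CKd$. Hence $\mathbb E\Psi_0^2\le CKd^2\log n$. Its contribution to the normalized risk is $O(d^2\log d/m)$. ∎
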